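# An Algebraic Boundary for Learning Boolean Functions from Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavaldà and Thérien showed that programs over a finite monoid are PAC-learnable if the monoid lies in $\mathbf{DA}\star\mathbf{G_p}$ for some prime $p$. We determine how much of this result extends to statistical queries, the standard route to noise tolerance. Programs over a fixed finite monoid are learnable from statistical queries in polynomial time, under all distributions, if and only if the monoid lies in $\mathbf{DA}\star\mathbf{G_p}$ for *every* prime $p$. The same monoids are exactly those whose programs have polynomial sign-rank. For every other monoid there is a $\delta>0$ such that programs of length $n$ have statistical query complexity and sign-rank at least $2^{(\log n)^{1+\delta}}$. No unproved assumption is used. In particular, there is an aperiodic monoid with 13 elements whose programs are PAC-learnable but not learnable from statistical queries.

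## 1 Introduction

Kearns [Kea98] introduced the statistical query model, in which the learner sees approximate averages in place of individual examples. He showed that every class learnable in this way can be learned despite random classification noise. He also showed that parity functions, which are PAC-learnable by Gaussian elimination, need exponentially many statistical queries. A superpolynomial lower bound for DNF formulas [BFJ+94] and a polynomial-time algorithm for halfspaces [BFKV98] followed.

Gavaldà and Thérien [GT09] proposed to organize learnable classes of boolean functions by means of programs over monoids [BT88]. The second of their three strategies learns programs over $\mathbf{DA}\star\mathbf{G_p}$ from Equivalence queries, and hence in the PAC model. It relies on linear algebra modulo $p$, which is not known to tolerate noise. They suggest learning with noise as a further use of their framework. They also note that their taxonomy overlaps with the one based on threshold functions, and that neither contains the other.

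In this paper we find the exact limit of statistical query learning in their framework. It coincides with the limit of representation by halfspaces of polynomial dimension. The classification (Theorem 8) has two sides, and we add examples that locate it within the taxonomy of [GT09].

**Upper bound.** If $M\in\mathbf{DA}\star\mathbf{G_p}$ for every prime $p$, then programs over $M$ compute polynomial threshold functions of bounded degree. They are therefore learnable from statistical queries, and under random classification noise, in polynomial time.

**Lower bound.** For every other finite monoid there is a $\delta>0$ such that distribution-free learning of programs of length $n$ takes $2^{(\log n)^{1+\delta}}$ statistical queries, or a tolerance equally close to zero. This holds even for weak learning with unlimited computation. The same bound holds for sign-rank, so no choice of polynomially many real features turns these programs into halfspaces.

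**Examples.** For every $N\ge3$ there is an aperiodic monoid with $N^2+N+1$ elements that lies in $\mathbf{DA}\star\mathbf{G_p}$ exactly when $p$ divides $N$. Thus PAC learning and statistical query learning differ even on monoids without nontrivial subgroups, and no finite set of primes can replace "every prime".

The lower bound is the main contribution. The earlier bounds for parity and DNF [Kea98, BFJ+94, For02, RS10] cover monoids that contain a nontrivial group or simulate DNF formulas. Our examples do neither, since monoids in $\mathbf{DA}\star\mathbf{G_p}$ cannot compute all boolean functions at any length [TT04]. Recent work on statistical queries treats semiautomata with a growing number of states [GFNL25] and formulas over a fixed boolean basis [tC26]. We know of no earlier classification for a fixed monoid.

The proof attaches Abelian groups to the automata of a monoid. When an aperiodic monoid fails the condition, one of these groups is finite, say annihilated by $N$. Although the monoid cannot count modulo anything, we show that a program can keep a counter modulo $N$ whose content is spread over its runs on *different inputs*. This lets it combine many functions of low degree modulo $N$. We then build from such functions one that is hard for statistical queries.

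The lower bound concerns distribution-free learning, and its distributions depend on the target. It does not exclude noise-tolerant algorithms outside the statistical query model.

## 2 Background

### 2.1 Boolean functions

Our hard functions are first defined on $\Omega^K$, where $\Omega=\mathbb Z_q$. A *test of width* $w$ is a subset of $\Omega^K$ whose membership depends on at most $w$ coordinates. A *subcube* is obtained by fixing some coordinates.

An integer-valued function has *degree at most $d$ modulo $N$* if it is congruent modulo $N$ to an integer combination of indicators of subcubes of width $d$. The degree of a product is at most the sum of the degrees. For real $k>0$, a distribution is *$k$-wise uniform* if every set of at most $k$ coordinates is uniformly distributed.

The *sign-rank* of a class is the least $d$ for which there are vectors $u_x,v_f\in\mathbb R^d$ with $\langle u_x,v_f\rangle>0$ when $f(x)=1$ and $\langle u_x,v_f\rangle<0$ when $f(x)=0$.

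**Fact 1** [For02] *Take a finite set of at least $d$ vectors in $\mathbb R^d$, any $d$ of which are linearly independent. After a suitable invertible linear map and rescaling to unit length, the average of $uu^{\mathsf T}$ over the set is $I/d$.*

### 2.2 Learning Theory

Let $f$ be the target and $\mathcal D$ an unknown distribution on $\{0,1\}^n$. A *statistical query* consists of a function $\varphi:\{0,1\}^n\times\{0,1\}\to[-1,1]$ and a tolerance $\tau$. The answer is any number within $\tau$ of $\mathbb E_{x\sim\mathcal D}\,\varphi(x,f(x))$. For every target and distribution, the learner must output a hypothesis of error at most $\varepsilon$ with probability at least $2/3$. Hypotheses may be improper. A polynomial learner has its number of queries and $1/\tau$ bounded by a polynomial in $n$, $1/\varepsilon$ and the size of the target.

**Fact 2** [BFKV98, DV08] *Halfspaces over $\{0,1\}^d$ are learnable from statistical queries under all distributions, with time and inverse tolerance polynomial in $d$ and $1/\varepsilon$.*

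### 2.3 Monoids and Programs

All monoids are finite and fixed, and constants may depend on them. A *program* over $M$ consists of an accepting subset of $M$ and a list of instructions. Each instruction reads one boolean variable and emits one of two elements. The program accepts if the product of the emitted elements is accepting. Its size is its length, and $\mathcal B(M)$ is the class of functions so computed.

A *test program* on $\Omega^K$ is defined in the same way, except that an instruction $(T,a)$ emits $a$ if the input lies in the test $T$ and emits $1$ otherwise. Its width is the largest width of its tests.

Elements $a,b$ are $\mathcal R$-equivalent if $aM=bM$, and $\mathcal L$-equivalent if $Ma=Mb$. We use two standard properties [Pin86]. If $ab$ is not $\mathcal R$-equivalent to $a$, then $MabM\subsetneq MaM$. In an *aperiodic* monoid, that is, one without nontrivial subgroups, an element is determined by its $\mathcal R$-class and its $\mathcal L$-class.

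A monoid is in $\mathbf{DA}$ if $x=xyx$ implies $x^2=x$. In such a monoid $exe=e$ whenever $e$ is idempotent and $x$ is a product of factors of $e$ [TT02]. The variety $\mathbf{DA}\star\mathbf{G_p}$ is generated by wreath products of monoids in $\mathbf{DA}$ with $p$-groups.

Let $M^*$ be the free monoid over the alphabet $M$. For a morphism $\gamma$ from $M^*$ to a group, let $\ker\gamma\subseteq M$ be the submonoid formed by the values in $M$ of the words $w$ with $\gamma(w)=1$. The following description is a standard consequence of the locality of $\mathbf{DA}$ and the derived category theorem.

**Fact 3** [Alm96, Til87] *$M\in\mathbf{DA}\star\mathbf{G_p}$ if and only if $\ker\gamma\in\mathbf{DA}$ for some morphism $\gamma$ from $M^*$ to a finite $p$-group.*

In particular, this variety is closed under reversing the multiplication, and all subgroups of its members are $p$-groups.

## 3 Automata and Counters

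### 3.1 The Group of a Congruence

An $\mathcal R$-class $R$ of $M$ is a partial deterministic automaton over the alphabet $M$: the letter $a$ takes $r$ to $ra$ if $ra\in R$, and is undefined at $r$ otherwise. A word acts as its value in $M$ does. Let $\Gamma_R$ be obtained by identifying states at which the same words are defined, and let $V$ be its set of states. This automaton is strongly connected. For any two distinct states, some word is defined at exactly one of them.

**Definition 4** *A* congruence *is an equivalence relation $\pi$ on $V$ such that $u\,\pi\,v$ implies $ua\,\pi\,va$ whenever both are defined. It is* nontrivial *if it is not equality. In the free Abelian group on $V$, let $D_\pi$ be generated by the differences $v-u$ with $u\,\pi\,v$. Let $\Lambda_\pi$ be generated by the elements*
$$(va-ua)-(v-u),\qquad u\,\pi\,v,\quad ua,\ va\text{ defined}.$$
*The* group of $\pi$ *is $\Phi_\pi=D_\pi/\Lambda_\pi$.*

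*A* counter system *over a field $\mathbb F$ is a sequence of maps $\phi_1,\dots,\phi_h:V\to\mathbb F$ that together determine the state, such that each increment $\phi_i(va)-\phi_i(v)$ depends only on $a$ and $\phi_1(v),\dots,\phi_{i-1}(v)$.*

**Lemma 5** *$\Gamma_R$ has a counter system over $\mathbb F$ if and only if, for every nontrivial congruence $\pi$, there is a nonzero homomorphism $\Phi_\pi\to(\mathbb F,+)$.*

**Proof.** Since $D_\pi$ is a direct summand of $\mathbb Z^V$, such a homomorphism exists exactly when some map $V\to\mathbb F$, extended linearly, vanishes on $\Lambda_\pi$ but not on $D_\pi$. Given a counter system, the first $\phi_i$ that is not constant on every $\pi$-class is such a map.

Conversely, let $\pi_0$ have a single class. While $\pi_{i-1}$ is nontrivial, choose such a map $\phi_i$ for it, and split its classes by the value of $\phi_i$. The result $\pi_i$ is a strictly finer congruence. The process ends with a counter system. ∎

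### 3.2 Interpretation in Algebraic Terms

Over $\mathbb F_p$, this refinement is a form of the algorithm for pro-$p$ closures in free groups [RZ94, MSW01]; see also [Ste01]. The next lemma adapts those ideas, and we prove it in Appendix A.

**Lemma 6** *An aperiodic monoid is in $\mathbf{DA}\star\mathbf{G_p}$ if and only if every $\Gamma_R$ has a counter system over $\mathbb F_p$.*

An infinite finitely generated Abelian group has nonzero homomorphisms to $\mathbb Q$ and to every $\mathbb F_p$. A finite one has none to $\mathbb Q$, and has one to $\mathbb F_p$ exactly when $p$ divides its order. Hence:

**Corollary 7** *If $M\in\mathbf{DA}\star\mathbf{G_p}$ for every prime $p$, then $M$ is aperiodic and every $\Gamma_R$ has a counter system over $\mathbb Q$. Otherwise, either $M$ has a nontrivial subgroup, or some $\Gamma_R$ has a nontrivial congruence whose group is finite.*

We can now state the main result.

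**Theorem 8** *For a finite monoid $M$, the following are equivalent.*

1. *$M\in\mathbf{DA}\star\mathbf{G_p}$ for every prime $p$.*
2. *$\mathcal B(M)$ has a polynomial statistical query learner that runs in polynomial time.*
3. *$\mathcal B(M)$ has a polynomial statistical query learner, with no bound on its running time.*
4. *Programs over $M$ of length at most $s$ on $n$ variables have sign-rank polynomial in $n$ and $s$.*

*If these conditions fail, there is a $\delta>0$ with the following property for all large $n$, where $\Delta=2^{(\log n)^{1+\delta}}$. The programs of length at most $n$ on $n$ variables have sign-rank at least $\Delta$, and no algorithm making at most $\Delta$ queries of tolerance at least $1/\Delta$ learns them to error $1/2-1/\Delta$ under all distributions.*

Section 4 shows that (1) implies (2), (3) and (4). Section 5 proves the lower bounds when (1) fails.

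### 3.3 Examples

For $N\ge3$, let $M_N$ consist of the following partial maps on $\mathbb Z_N$:

- the identity and the empty map;
- the $N^2$ maps defined at a single point;
- for $1\le i<N$, the map $a_i$ with domain $\{0,1\}$ that sends $0\mapsto i$ and $1\mapsto i+1$.

The image of $a_i$ is not $\{0,1\}$. So a product of two elements other than the identity is defined on at most one point, and $M_N$ is a monoid.

**Theorem 9** *$M_N$ is aperiodic, and it lies in $\mathbf{DA}\star\mathbf{G_p}$ if and only if $p$ divides $N$. Hence $\mathcal B(M_N)$ is PAC-learnable in polynomial time but has no polynomial statistical query learner.*

**Proof.** We have $a_i^3=0$, and every other element satisfies $x^2=x^3$. So $M_N$ is aperiodic.

The only $\mathcal R$-classes with more than one element consist of the maps with a given one-point domain. Their automaton is the natural action on $\mathbb Z_N$. Consider its congruence with one class. The group $D_\pi$ is generated by the $N$ differences of consecutive states, subject only to their sum being zero, and the letters $a_i$ identify these differences. Thus $\Phi_\pi\cong\mathbb Z_N$.

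Any other congruence separates $0$ from $1$, so $\Lambda_\pi=0$. If it is nontrivial, its group is infinite. Lemmas 5 and 6 give the first statement. The second follows from the learning algorithm for $\mathbf{DA}\star\mathbf{G_p}$ [GT09] and Theorem 8. ∎

The smallest of these monoids, $M_3$, has 13 elements.

## 4 Learning as Threshold Functions

**Theorem 10** *If $M\in\mathbf{DA}\star\mathbf{G_p}$ for every prime $p$, there is a constant $d$ such that every function in $\mathcal B(M)$ is the sign of a real polynomial of degree at most $d$.*

**Proof.** Fix a program, and let $m_{(i,j]}(x)$ be the product of the elements emitted by instructions $i+1,\dots,j$. "Bounded" will mean bounded in terms of $M$.

*Claim a.* For all $r\in M$ and $i\le j$ there is a polynomial $P_{r,i,j}$ of bounded degree that is nonzero at $x$ exactly when $r\,m_{(i,j]}(x)$ lies outside the $\mathcal R$-class $R$ of $r$.

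Take a counter system over $\mathbb Q$ for $\Gamma_R$. By interpolation, choose polynomials $c_{l,a}$ giving the increment of the $l$-th counter under $a$ in terms of the earlier counters. Choose also polynomials $o_a$ in all the counters that equal $0$ on states where $a$ is defined and $1$ on the other states. Let $e_{t,a}(x)$, of degree at most $1$, indicate that instruction $t$ emits $a$. Define
$$C_{l,t}=\phi_l(r)+\sum_{i<t'\le t}\ \sum_a e_{t',a}\;c_{l,a}(C_{1,t'-1},\dots,C_{l-1,t'-1}).$$
By induction on $l$, these polynomials have bounded degree. They give the counters at time $t$ as long as the run from $r$ is defined. So we may take
$$P_{r,i,j}=\sum_{i<t\le j}\Big(\sum_a e_{t,a}\;o_a(C_{1,t-1},\dots,C_{h,t-1})\Big)^2 .$$
This proves Claim a.

A *list* is a sequence of real polynomials $P_1,\dots,P_\ell$ with $P_\ell=1$, each labelled by an output. It returns the label of the first polynomial that is nonzero at $x$. Suppose we evaluate a list and then a second list chosen according to the outcome. This can be done by a single list: take the products of the polynomials, in lexicographic order. Hence a procedure that evaluates a bounded number of lists of bounded degree is itself a list of bounded degree.

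Let the *height* of $m$ be $|M\setminus MmM|$.

*Claim b.* For each $h\le|M|$ and all $i\le j$, some list of bounded degree returns $m=m_{(i,j]}(x)$ whenever $m$ has height less than $h$.

For $h=0$ there is nothing to prove. Assume the claim for $h$, and let $m$ have height at most $h$. Start with $t=i$ and $r=1$, and maintain $r=m_{(i,t]}$. The list $P_{r,t,t+1},\dots,P_{r,t,j},1$ finds the first time $t'$ at which the prefix product leaves the $\mathcal R$-class of $r$. If there is none, we know the $\mathcal R$-class of $m$.

Otherwise $m_{(i,t'-1]}$ has smaller height than $m$, so we can compute it by induction. Reading one variable gives $m_{(i,t']}$, and we continue from $t'$. At most $|M|$ rounds are needed, and we stop after that many on all inputs.

The reversed monoid satisfies the same hypothesis, so we can find the $\mathcal L$-class of $m$ in the same way. Since $M$ is aperiodic, the two classes determine $m$. This proves Claim b.

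With $h=|M|$, we obtain a list of bounded degree for the function computed by the program. For large $W$, this function is the sign of $\sum_j\pm W^{-j}P_j^2$, with signs given by the labels. ∎

Using the $n^{O(d)}$ multilinear monomials as features gives condition (4) of Theorem 8. Fact 2 then gives (2) and (3).

## 5 The Lower Bound

In Sections 5.1 and 5.2 we fix a nontrivial congruence $\pi$ of some $\Gamma_R$ and an integer $N\ge2$ with $N\Phi_\pi=0$. The central step is the following simulation.

**Theorem 11** *Let $g:\Omega^b\to\{0,1\}$ have degree at most $d$ modulo $N$. Divide $K=L^2b$ coordinates into $L^2$ blocks $x^{(i)}$ of size $b$. Every boolean function of $g(x^{(1)}),\dots,g(x^{(L^2)})$ is computed by a test program over $M$ of width $O(Lb+L^2d)$ and length $2^{O(K)}$. The constants depend only on $M$, $N$ and $|\Omega|$.*

We will have $d=O(b/L)$, so each test reads an $O(1/L)$ fraction of the coordinates.

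### 5.1 A Game on a Star

Consider a graph with one center and some leaves. Each node holds a pair $(u,v)$ of $\pi$-related states, and is *vacant* if $u=v$. There are three moves.

1. At one node, replace $(u,u)$ by $(v,v)$, for any state $v$.
2. At one node, replace $(u,v)$ by $(ua,va)$, if both are defined.
3. If the center and a leaf have the same first entry $u$, replace both first entries by some $u'$ with $u'\,\pi\,u$.

**Lemma 12** *There is a $\lambda_0\ge N$ such that the following holds on every star with at least $\lambda_0$ leaves, for all $\alpha\,\pi\,\beta$. A position with $(\alpha,\beta)$ on $N$ leaves and all other nodes vacant can be turned into a position with all nodes vacant, and conversely.*

**Proof.** Allow an unlimited supply of vacant leaves. Only finitely many will be used.

Suppose that the center is vacant and two leaves hold $(u,v)$ and $(v,v')$. Set the center to $(u,u)$. Move 3 with the first leaf makes that leaf $(v,v)$ and the center $(v,u)$. Move 3 with the second leaf makes that leaf $(u,v')$ and the center vacant again. This merging operation is reversible. For $v'=v$ it carries a pair to any vacant leaf.

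So positions with a vacant center can be regarded as finite multisets of pairs. Mutual reachability is compatible with union, because additional pairs can sit on unused leaves. Its classes form a commutative monoid in which
$$[u,u]=0,\qquad [u,v]+[v,v']=[u,v'].$$
This monoid is therefore a group. The rule $v-u\mapsto[u,v]$ defines a homomorphism on $D_\pi$, as one sees by choosing a base state in each $\pi$-class.

We also have $[u,v]=[ua,va]$. One direction is move 2. For the other, start from $(ua,va)$ and create the pairs $(u,v)$ and $(v,u)$. Turn the last one into $(va,ua)$ and cancel it against $(ua,va)$. Thus the homomorphism factors through $\Phi_\pi$, and $N[\alpha,\beta]=0$. ∎

### 5.2 Painting Sets of Inputs

We follow the runs on all inputs at once. Let $X=\Omega^K$. A *configuration* assigns a state to each point of $X$. An instruction $(T,a)$ applies $a$ at all points of $T$, and is *legal* if $a$ is defined at all their states. A *script* is a sequence of instructions, and we use only legal ones until the last step of the proof.

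By strong connectivity, one instruction can change a test on which the state is constant to any other state. Also, each point evolves independently of the others. So intersecting all tests of a script with a set $E$ preserves its effect on $E$ and removes its effect elsewhere.

**Definition 13** *A set $B$ can be* painted inside $D$ *with width $w$ and length $\ell$ if, for all $\alpha\,\pi\,\beta$, there are scripts within these bounds, with all tests contained in $D$, that convert each of the following into the other:*

- *state $\alpha$ on all of $D$;*
- *state $\beta$ on $B\cap D$ and state $\alpha$ on $D\setminus B$.*

*We omit "inside $D$" when $D=X$.*

The states outside $D$ are irrelevant and are left untouched. The next lemma lets us protect a region in which work is in progress.

**Lemma 14** *Let $T_1,\dots,T_t$ have width $w'$. Suppose that each set $B\cap T_1\cap\dots\cap T_{j-1}$, for $1\le j\le t$, can be painted inside $D$ with width $w$ and length $\ell$. Then $B$ can be painted inside $D\setminus(T_1\cap\dots\cap T_t)$ with width $w+w'$ and length $t\ell$.*

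**Proof.** For $j=t,t-1,\dots,1$, run the script for $B\cap T_1\cap\dots\cap T_{j-1}$ with its tests intersected with $X\setminus T_j$. All points painted earlier lie in $T_j$, so $D\setminus T_j$ is still in state $\alpha$, as required. Step $j$ paints the points of $B\cap D$ whose first failed test is $T_j$. To erase, use the opposite order. ∎

**Proof of Theorem 11.** Fix bits $\epsilon_1,\dots,\epsilon_{L^2}$, and let
$$Z_r=\{x: g(x^{(i)})=\epsilon_i\text{ for all }i\le r\}.$$
Put $c=Lb$, and fix an odd constant $\lambda\ge\lambda_0+N$.

*Claim.* Let $0\le t\le L$ and $r\le tL$, and let $A$ be a subcube of width $\lambda c$. Then $Z_r\cap A$ can be painted with width
$$w_t=(\lambda+1)c+t(b+Ld+\lambda)$$
and length $\ell_t$, where $\ell_0=1$ and $\ell_{t+1}=2^{O(c)}\ell_t$.

For $t=0$ the set is $A$, and one instruction suffices. Assume the claim for $t$, and let $r\le(t+1)L$. Fix $\alpha\,\pi\,\beta$.

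*Cells.* Write $Z_r=Z\cap Y$, where $Z=Z_{r'}$ with $r'=\max(r-L,0)$, and $Y$ is given by the conditions on the remaining blocks. These blocks have at most $c$ coordinates. Fixing all of them gives a subcube that we call a *slice*. The indicator of $Y$ has degree at most $Ld$ modulo $N$, so
$$1_Y\equiv\sum_j1_{E_j}\pmod N. \tag{1}$$
Here each $E_j$ is a subcube of width $Ld$ and a union of slices. Repetitions are allowed, and there are at most $N(|\Omega|+1)^c$ terms.

Write $A=A_1\cap\dots\cap A_\lambda$ with subcubes $A_i$ of width $c$. The *position* of $x$ is the vector $(1_{A_1}(x),\dots,1_{A_\lambda}(x))\in\{0,1\}^\lambda$. We write $e_1,\dots,e_\lambda$ for the unit vectors. A *cell* consists of the points with a given position in a given slice.

A cell is a test of width $(\lambda+1)c$. Two cells in the same slice whose positions differ in one bit form an *edge*. An edge has width only $\lambda c$, because one of the $A_i$ need not be read. This saving is what allows the induction to proceed.

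A cell *holds* $(u,v)$ if its points outside $Z$ have state $u$ and its points in $Z$ have state $v$. Either part may be empty. We keep track of a pair for every cell anyway, since a step that is legal for the recorded pairs is legal on the actual points.

The induction hypothesis provides two operations.

*Operation I.* Suppose that all of $X\setminus Z$ has state $\alpha$. Let $B$ have width $\lambda c$ and $E$ have width $Ld$. Then we can change $Z\cap B\cap E$ from constant state $\alpha$ to constant state $\beta$, or back, with no other net change. The states on the rest of $Z$ are arbitrary.

To see this, split $B$ into at most $|\Omega|^{\lambda c}$ subcubes of width $\lambda c$ and treat them in turn. For one such subcube $B'$, the induction hypothesis and Lemma 14 show that $B'$ can be painted inside $X\setminus Z$ with width $w_t+b$. To go from $\alpha$ to $\beta$, change all of $B'$ to $\beta$ by one instruction and then erase $B'\setminus Z$. To go back, paint $B'\setminus Z$ and then change all of $B'$ to $\alpha$. Finally, intersect all tests with $E$. The width is at most $w_t+b+Ld$.

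*Operation II.* Let $W_i$ be the set of points with position $0$ or $e_i$. Every slice $S$ can be painted inside $W_i\setminus Z$.

Indeed, $W_i\setminus Z$ is obtained from $X$ by removing $Z$ and the sets $A_j$ with $j\ne i$. Apply Lemma 14 once to $Z$, an intersection of tests of width $b$. Then apply it once to each such $A_j$, an intersection of at most $c$ tests of width $1$. The sets that must be painted initially have the form $Z_{r''}\cap S\cap A'$, where $r''\le r'$ and $A'$ is a subcube defined by some of the conditions of these $A_j$. The set $S\cap A'$ is empty or a subcube of width $c+(\lambda-1)c$, so the induction hypothesis applies. The width is at most $w_t+b+\lambda$.

Each operation has length $2^{O(c)}\ell_t$.

*Moving and cancelling tokens.* Call a configuration *standard* if every cell holds $(\alpha,\alpha)$ or $(\alpha,\beta)$. In the second case we say that the cell has a *token*.

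Suppose that $p,p',p''$ is a path of cells in one slice, with a token only on $p$. Use Operation I with $E=X$ to put tokens on the edge $\{p',p''\}$ and then to remove them from the edge $\{p,p'\}$. This moves the token from $p$ to $p''$. In particular, when position $0$ is free, a token can move from any $e_i$ to any free $e_j$.

Reserve positions $e_1,\dots,e_N$ for a counter. In each slice, regard position $0$ as the center of a star with leaves $e_{N+1},\dots,e_\lambda$. We can play the game of Section 5.1 on the star of one slice $S$, provided that the stars of all other slices are vacant:

- Moves 1 and 2 are single instructions on a cell.
- For move 3 on leaf $e_i$, first set positions $0$ and $e_i$ of all other slices to $(u,u)$. Now $W_i\setminus Z$ has state $u$ throughout. Operation II changes its part in $S$ to $u'$. Then reset those cells of the other slices to $(\alpha,\alpha)$.

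By Lemma 12, we can therefore remove $N$ tokens from the leaves of this star, or create them, starting and ending in a standard configuration. Tokens elsewhere are unaffected.

*Counting.* Start with state $\alpha$ everywhere and process the terms of (1) in order. Between terms we maintain a standard configuration. In each slice, the tokens occupy exactly $e_1,\dots,e_a$, where $0\le a<N$ is the number of processed terms containing that slice, reduced modulo $N$.

To process $E_j$, apply Operation I with $E=E_j$ and with $B$ the set of points in position $e_N$, which has width $\lambda c$. This puts a token on $e_N$ in every slice contained in $E_j$. Treat these slices one at a time. If $a+1<N$, move the new token to $e_{a+1}$. If $a+1=N$, move all $N$ tokens to the star and remove them.

At the end, by (1), every slice contained in $Y$ has a single token, on $e_1$, and the other slices have none. As $\lambda$ is odd, there is a simple path of even length from $e_1$ to $(1,\dots,1)$. Move each token along it. The points in state $\beta$ are now exactly those of $Z\cap Y\cap A$.

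Every stage can also be carried out in the opposite direction, so the set can be erased as well. We used $2^{O(c)}$ operations and single instructions, all of width at most $w_{t+1}$. *(End of proof of the claim.)*

Since $\pi$ is nontrivial, there are distinct $\alpha\,\pi\,\beta$ and a word $z$ defined at $\alpha$ but not at $\beta$. Extend $z$ so that $\alpha z=\alpha$. The test program first emits an element of $R$ representing $\alpha$. For each vector $\epsilon$ that must be rejected, it paints the corresponding set $Z_{L^2}$, applies $z$ to all inputs, and runs the erasing script.

An input outside the painted set returns to state $\alpha$. For an input inside it, the product leaves $R$ and can never return. So the program computes the desired function with accepting set $R$. Its width is $w_L=O(Lb+L^2d)$, and its length is $2^{L^2}2^{O(Lc)}=2^{O(K)}$. ∎

### 5.3 A Hard Function of Low Degree Modulo $N$

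For $N=2$ we could apply Theorem 11 to parity. In general, $g$ must have low degree modulo several primes at once. We compose sums modulo these primes. Composing modular functions is a known way to separate real degree from degree modulo a composite; see [LS17, SSW+19]. We need a stronger property than high real degree, related to the failure of bounded independence to fool modular sums [BHLV16].

**Definition 15** *A function $g:\Omega^b\to\mathbb Z_q$ is* $(k,\eta)$-steerable *if the uniform distribution on $\Omega^b$ is a mixture of $k$-wise uniform distributions in which, for each $a\in\mathbb Z_q$, the components supported on $g^{-1}(a)$ have total weight at least $\eta$.*

**Lemma 16** *For all $q\ge2$ and $\eta>0$ there are $\kappa>0$ and $L_0$ with the following property. If $g:\Omega^b\to\mathbb Z_q$ is $(k,\eta)$-steerable and $L\ge L_0$, then the sum modulo $q$ of $L$ copies of $g$ on disjoint blocks is $(\kappa Lk,\,1/(2q))$-steerable.*

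The proof is in Appendix B. The constants do not depend on $b$ or $k$.

**Theorem 17** *Suppose that $M\notin\mathbf{DA}\star\mathbf{G_p}$ for some prime $p$. There are an alphabet $\Omega=\mathbb Z_q$, an integer $m\ge1$ and constants $\kappa,C>0$ such that, for all large $L$ and $K=L^{m+2}$, some $F:\Omega^K\to\{0,1\}$ has these properties.*

1. *$F$ is computed by a test program over $M$ of width $O(K/L)$ and length $2^{O(K)}$.*
2. *For $y\in\{0,1\}$, the set $F^{-1}(y)$ supports a $\kappa K$-wise uniform distribution $\mu_y$ whose density with respect to the uniform distribution is at most $C$.*

**Proof.** Suppose first that $M$ has a nontrivial subgroup, and hence one of prime order $q$. Take $m=1$, and let $F$ indicate that the coordinates sum to $0$ in $\mathbb Z_q$. It has a test program of width $1$ and length $O(K)$. Let $\mu_1$ and $\mu_0$ be uniform on the inputs with sum $0$ and sum $1$, respectively.

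Otherwise, Corollary 7 gives a nontrivial congruence with $N\Phi_\pi=0$, and we may take $N$ even. Let $p_1>\dots>p_m=2$ be the primes dividing $N$. Put $p_{m+1}=2$ and $\Omega=\mathbb Z_{p_1}$. Let $g_0$ be the identity on $\Omega$. Define $g_i:\Omega^{L^i}\to\mathbb Z_{p_{i+1}}$ by adding $L$ copies of $g_{i-1}$ on disjoint blocks, taking the residue in $\{0,\dots,p_i-1\}$, and reducing it modulo $p_{i+1}$. Let $g=g_m$, and let $F$ be the parity of $L^2$ copies of $g$ on disjoint blocks.

The function $g_0$ is trivially $(1/2,\,1/p_1)$-steerable. Each reduction modulo $p_{i+1}$ is surjective, so it preserves steerability. After $m+1$ applications of Lemma 16, the last with $L^2$ copies, we find that $F$ is $(\kappa K,1/4)$-steerable for a constant $\kappa>0$. This gives (2) with $C=4$.

For (1), we bound the degree of $g$ modulo $N$. A sum $s$ formed at level $i$ has degree at most $L^{i-1}$. Modulo $p_i$, the indicator of $s\equiv a$ equals $1-(s-a)^{p_i-1}$. Since $g$ is a function of the residues of $L^{m-i}$ such sums, it is congruent modulo $p_i$ to an integer combination $Q_i$ of subcube indicators of width $p_iL^{m-1}$.

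Let $p_i^e$ be the largest power of $p_i$ dividing $N$. As $g$ is $0/1$-valued, $Q_i^{\,p_i^e}\equiv g\pmod{p_i^e}$. By the Chinese Remainder Theorem, $g$ has degree at most $N^2L^{m-1}$ modulo $N$. Theorem 11 with $b=L^m$ now gives width $O(L^{m+1})$ and length $2^{O(K)}$. ∎

### 5.4 From Tests to Boolean Variables

It remains to hide the $K$ coordinates among many others, as in the pattern matrix method [She11]. The comparison with a single reference distribution follows [FGR+17, Fel17].

Take $F$ from Theorem 17, with a test program of width $w$ and length $\ell$. Put $k=\kappa K$, $H=2^L$ and $U=\Omega^{K\times H}$. A *selector* $\theta\in\{1,\dots,H\}^K$ picks one entry from each row of $z\in U$, giving $z|_\theta\in\Omega^K$.

For each instruction, and each choice of one entry in each row read by its test, introduce a boolean variable recording the outcome of that test. This encodes $z$ by at most $\ell H^w=2^{O(K)}$ bits, independently of $\theta$. For each $\theta$, an ordinary program over $M$ of length $\ell$ computes $F(z|_\theta)$ from the encoding.

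Define a distribution $\mathcal D_\theta$ on $U\times\{0,1\}$ as follows. Choose $y$ uniformly, draw $z|_\theta$ from $\mu_y$, and draw the other entries uniformly. Then $y=F(z|_\theta)$, so encoding $z$ gives correctly labelled examples for the program of $\theta$. Let $\mathcal D_*$ be uniform on $U\times\{0,1\}$.

**Lemma 18** *For every $\varphi:U\times\{0,1\}\to[-1,1]$ and $\tau>0$, the fraction of selectors with $|\mathbb E_{\mathcal D_\theta}\varphi-\mathbb E_{\mathcal D_*}\varphi|\ge\tau$ is at most $CH^{-k}/\tau^2$.*

**Proof.** Fix $y$, and write $1+\psi$ for the density of $z$ given $y$ under $\mathcal D_\theta$. Then $\|\psi\|_2^2\le C$. Expand in characters of the group $U$. By $k$-wise uniformity, $\psi$ involves only characters whose support has more than $k$ entries, all picked by $\theta$. By Cauchy–Schwarz,
$$|\langle\varphi(\cdot,y),\psi\rangle|^2\le C\sum_\chi|\widehat{\varphi(\cdot,y)}(\chi)|^2,$$
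where the sum runs over those characters. A given character occurs for at most an $H^{-k}$ fraction of the selectors. By Parseval's identity, the left side has mean at most $CH^{-k}$ over $\theta$. Average over $y$, using convexity of the square, and apply Markov's inequality. ∎

**Proof of the lower bounds in Theorem 8.** Given a large $n$, choose $L=\Theta((\log n)^{1/(m+2)})$ with $\ell H^w\le n$, and pad with dummy variables. Then
$$H^k=2^{\kappa L^{m+3}}=2^{\Omega((\log n)^{1+1/(m+2)})}.$$
Fix $0<\delta<1/(m+2)$, so that $H^k$ exceeds every fixed power of $\Delta$ for large $n$.

*Statistical queries.* Fix the random bits of the learner, and answer each query by its mean under $\mathcal D_*$. The queries and the final hypothesis are then independent of $\theta$. The hypothesis has error exactly $1/2$ under $\mathcal D_*$.

Apply Lemma 18 with $\tau=1/\Delta$ to the queries and to the error indicator of the hypothesis. Outside a fraction $C(\Delta+1)\Delta^2H^{-k}=o(1)$ of the selectors, all answers are valid for $\mathcal D_\theta$ and the error exceeds $1/2-1/\Delta$. Averaging over the random bits gives a selector for which the learner succeeds with probability $o(1)$.

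*Sign-rank.* A representation of the programs in dimension $d$ gives vectors $u_z,v_\theta\in\mathbb R^d$ representing $F(z|_\theta)$. We may assume $d\le|U|$, since $|U|\ge H^k$. Perturb the $u_z$ into general position and apply Fact 1, transforming the $v_\theta$ by the inverse transpose. We may thus assume that all vectors have unit length and $\mathbb E_{\mathcal D_*}u_zu_z^{\mathsf T}=I/d$.

Apply Lemma 18 with $\tau=1/(4d^2)$ to the entries of $u_zu_z^{\mathsf T}$ and of $(2y-1)u_z$. The latter have mean $0$ under $\mathcal D_*$. If $32Cd^6<H^k$, some selector $\theta$ changes all these means by less than $\tau$. For this selector,
$$\mathbb E_{\mathcal D_\theta}\langle u_z,v_\theta\rangle^2\ge\frac1d-d\tau=\frac3{4d},$$
whereas
$$\mathbb E_{\mathcal D_\theta}|\langle u_z,v_\theta\rangle|=\mathbb E_{\mathcal D_\theta}(2y-1)\langle u_z,v_\theta\rangle\le\sqrt d\,\tau\le\frac1{4d}.$$
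This is impossible, since $|\langle u_z,v_\theta\rangle|\le1$. Hence $d\ge(H^k/(32C))^{1/6}\ge\Delta$. ∎

## 6 Conclusions and Future Work

The second strategy of [GT09] applies to a monoid as soon as one prime is available. We have shown that statistical queries suffice exactly when all primes are available. In that case the modular counters can be replaced by rational ones, and a halfspace algorithm learns the class.

We have not determined the exact complexity on the hard side. Our exponent $\delta$ decreases with the number of primes dividing $|\Phi_\pi|$, and we do not know whether this is necessary. It also remains open whether programs over $M_3$ can be learned under random classification noise by some other kind of polynomial-time algorithm.

## Appendices

### Appendix A: Proof of Lemma 6

Suppose first that every $\Gamma_R$ has a counter system over $\mathbb F_p$. The counters embed its states in $\mathbb F_p^h$. The action of each letter extends to a permutation of the form
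$$y_i\mapsto y_i+c_i(y_1,\dots,y_{i-1}),\qquad 1\le i\le h.$$
These permutations form a group whose order is a power of $p$. Taking the product over all $R$ gives a morphism $\gamma$ from $M^*$ to a $p$-group. Each element of $\ker\gamma$ fixes every state at which it is defined.

Let $x=xyx$ with $x,y\in\ker\gamma$, and let $R$ be the $\mathcal R$-class of $x$ in $M$. The letter $x$ takes $xy\in R$ to $x$, so these two elements represent the same state. Hence $x$ is also defined at $x$, that is, $x^2\in R$. Thus $x=x^2z$ for some $z$, and $x=x^{j+1}z^j$ for all $j$. For large $j$, aperiodicity gives $x^2=x^{j+2}z^j=x^{j+1}z^j=x$. So $\ker\gamma\in\mathbf{DA}$, and Fact 3 applies.

Conversely, let $\gamma:M^*\to G$ be a morphism to a $p$-group of order $g$ with $\ker\gamma\in\mathbf{DA}$. Fix $R$.

**Claim** *If $k\in\ker\gamma$ and $r,rk\in R$, then $r$ and $rk$ represent the same state.*

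**Proof.** Choose $a$ with $rka=r$, and put $k'=a(ka)^{g-1}$. Representing $k$ by a word with trivial image under $\gamma$ shows that $k'\in\ker\gamma$. Moreover $rkk'=r$. So the roles of $r$ and $rk$ are symmetric, and it suffices to show that $rz\in R$ implies $rkz\in R$.

Choose $z'$ with $rzz'=r$, and put $f=(zz')^g\in\ker\gamma$. Let $e$ be an idempotent power of $kk'f$. Then $re=r$. Since $k$ and $f$ are factors of $e$ in $\ker\gamma$, we have $e(kf)e=e$. Therefore $r=rkfe\in rkzM$, which gives $rkz\in R$. ∎

Fix a state $v_0$, and let $G'=\{\gamma(w):v_0w=v_0\}$, a subgroup of $G$. Assign to the state $v_0w$ the coset $G'\gamma(w)$. This is well defined, as one sees by appending a word that returns to $v_0$. A letter $a$ acts on these cosets by right multiplication by $\gamma(a)$.

The assignment is also injective. If $v$ and $v'$ receive the same coset, then after prepending a loop at $v_0$ we have words $w,w'$ leading to them with $\gamma(w)=\gamma(w')$. Let $z$ lead from $v$ to $v_0$. The word $z(wz)^{g-1}w'$ leads from $v$ to $v'$ and has trivial image. By the claim, $v=v'$.

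Since $G$ is a $p$-group, there is a chain $G=G_0\supset\dots\supset G_h=G'$ in which each $G_i$ is the kernel of a surjection $\iota_i:G_{i-1}\to\mathbb F_p$. Choose a representative $\rho_i(x)$ for each coset $G_{i-1}x$, and define
$$\phi_i(G'x)=\iota_i\big(x\,\rho_i(x)^{-1}\big).$$
This is well defined because $G'\subseteq G_i$. By induction, $\phi_1,\dots,\phi_i$ determine $G_ix$. The increment of $\phi_i$ under the letter $a$ is
$$\iota_i\big(\rho_i(x)\,\gamma(a)\,\rho_i(x\gamma(a))^{-1}\big),$$
which depends only on $a$ and $G_{i-1}x$. So these maps form a counter system. ∎

### Appendix B: Proof of Lemma 16

Choose $j\ge1$ such that $\rho=2^{-j}\le q\eta$. By steerability, the uniform distribution on a block can be written as
$$\frac\rho q\sum_{a\in\mathbb Z_q}\nu_a+(1-\rho)\nu_*,$$
where all these distributions are $k$-wise uniform and $\nu_a$ is supported on $g^{-1}(a)$.

Let $\mathbb F$ be the field with $2^j$ elements. We sample $L$ uniform blocks as follows. Choose $\omega\in\mathbb F^L$ uniformly. If $\omega_i=0$, call block $i$ *live*, choose $a_i\in\mathbb Z_q$ uniformly, and draw the block from $\nu_{a_i}$. Otherwise draw it from $\nu_*$. Given $\omega$, all these choices are independent.

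For a small enough constant $\kappa<\rho/2$ and all large $L$, the Gilbert–Varshamov bound gives a linear code $\mathcal C\subseteq\mathbb F^L$ with dual distance greater than $\kappa L$ and $|\mathcal C|\le e^{\rho L/16}$. The uniform distribution on each coset of $\mathcal C$ is $\kappa L$-wise uniform.

Call a coset *good* if each of its vectors has at least $\rho L/2$ zeros. By the Chernoff bound, at most an $e^{-\rho L/8}$ fraction of all vectors have fewer zeros. So the fraction of cosets that are not good is at most $|\mathcal C|e^{-\rho L/8}\le1/2$, for large $L$.

Let $s$ be the sum modulo $q$ of the $L$ values of $g$. The components of our mixture are obtained by conditioning on the coset of $\omega$ and, if that coset is good, also on $s$. Given any $\omega$ in a good coset, $s$ is uniform. Hence each value of $s$ receives weight at least $1/(2q)$.

It remains to check that each component is uniform on every set $J$ of at most $\kappa Lk$ coordinates. Call a block *heavy* if it contains more than $k$ coordinates of $J$, and *light* otherwise. There are at most $\kappa L$ heavy blocks.

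First condition only on a coset. Given $\omega$, the blocks are independent, and the coordinates of $J$ in light blocks are uniform whatever $\omega$ is. The entries of $\omega$ at heavy blocks are jointly uniform, so those blocks are jointly uniform as well. Thus $x_J$ is uniform.

Now fix $\omega$ in a good coset. Since $\rho L/2>\kappa L$, some block $i$ is both live and light. Every $\nu_a$ is $k$-wise uniform, so $a_i$ is independent of $x_J$ and of the other blocks, taken together. It follows that $s$ is uniform given $\omega$ and $x_J$. Conditioning on $s$ therefore leaves $x_J$ uniform. ∎
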